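# THE MULTIPLEX METHOD: FINITENESS FOR LINEAR PROGRAMMING AND A CORRECTED CONVERGENCE THEOREM FOR CONCAVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

This note has two chapters. The first derives the finiteness of the multiplex method for linear programming from one identity. The second concerns the main theorem of Abrham [1], according to which his iterative process maximizes any continuously differentiable concave function with bounded level sets on a polyhedron. **That theorem is false as stated**, by an example of Wolfe, so it cannot be proved at full strength. Under Abrham's assumptions we give short proofs that its conclusion holds after one change in the process, and that it holds without any change if the function is quadratic. The unchanged process can fail for a strongly concave polynomial of degree three.

## I. THE LINEAR PROBLEM

**1. The Problem and the Method.** We wish to maximize $c\cdot X$ on the polyhedron
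$$\mathfrak M=\{X\in\mathscr E_n:\ a_j\cdot X\ge\alpha_j,\ j=1,\dots,q\},$$
a point $X_1\in\mathfrak M$ being given. This is the problem of [1] written in the basic variables. Each finite bound supplies one inequality, and upper bounds are multiplied by $-1$.

An index $j$ is *active* at $X$ if $a_j\cdot X=\alpha_j$. A vector $u$ is *admissible* at $X$ if $a_j\cdot u\ge0$ for all active $j$. An *operation set* is a set $I$ of active indices with linearly independent $a_j$. It determines a *direction* $d$ and *regression coefficients* $B_j$ by
$$d=c+\sum_{j\in I}B_ja_j,\qquad a_j\cdot d=0\quad(j\in I).\tag{1}$$
Thus $d=P_Ic$, where $P_I$ is the orthogonal projection onto $\{a_j:j\in I\}^\perp$. In particular $c\cdot d=|d|^2$.

The set $I$ is *admissible* if $d$ is admissible and all $B_j\ge0$ ("sign correct" in [1]). Such a set is sought by dropping indices with $B_j<0$ and, when there are none, adding active indices with $a_j\cdot d<0$. The Remark in Sec. 3 shows that one can always be found in this way.

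At $X_r$, the multiplex method [1], [2] takes the direction $d_r$ of an admissible operation set and puts
$$X_{r+1}=X_r+\lambda_rd_r,$$
with $\lambda_r$ as large as $\mathfrak M$ allows. It stops if $d_r=0$ or if the whole ray lies in $\mathfrak M$. We call a step *blocked* if $d_r$ is not admissible at $X_{r+1}$. Every step of the present method is blocked.

**2. A Test of Optimality.** The indices of the operation set used at $X_r$ remain active at $X_{r+1}$. Since $B_j\ge0$, Eq. (1) gives
$$(d_r-c)\cdot u\ge0\quad\text{for every }u\text{ admissible at }X_r\text{ or at }X_{r+1}.\tag{2}$$
Taking $u=Y-X_r$ with $Y\in\mathfrak M$, we see that *$X_r$ is optimal if $d_r=0$.* If $d_r\ne0$ and the whole ray lies in $\mathfrak M$, then $c\cdot X$ is unbounded above, because $c\cdot d_r>0$.

**3. Proof That the Method Is Finite.** *The multiplex method stops after fewer than $2^q$ steps, either at an optimum or with a ray on which $c\cdot X$ is unbounded above.*

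Proof. Since $c\cdot d_{r+1}=|d_{r+1}|^2$, we have
$$|d_r|^2-|d_{r+1}|^2=|d_r-d_{r+1}|^2+2(d_r-c)\cdot d_{r+1}.\tag{3}$$
At $X_{r+1}$ the vector $d_{r+1}$ is admissible and $d_r$ is not. So the first term on the right is positive, and the second is nonnegative by (2). Hence $|d_r|$ strictly decreases, and no operation set is used twice. ∎

Remark. The finiteness proof in [1] counts only the points $X_r$. The search for an admissible operation set is finite too, if the indices are chosen by the rule of Lawson and Hanson [3].

Keep weights $\beta_j\ge0$ $(j\in I)$, initially zero, and put $e=c+\sum\beta_ja_j$. Move $\beta$ along the segment towards $B$ as far as nonnegativity allows. If $B$ is not reached, drop an index with $\beta_j=0>B_j$. If it is reached and $d$ is inadmissible, add an active $k$ with $a_k\cdot d<0$ and give it weight zero; by (1) this preserves independence. Then repeat.

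Since $d\perp e-d$, every movement of $e$ shortens it. After the addition of $k$, and until $e$ moves, we have $a_k\cdot e<0$ and $a_j\cdot e=0$ for the other $j\in I$. Therefore
$$0<|e-d|^2=e\cdot(e-d)=-B_k\,a_k\cdot e .$$
So $B_k>0$, the index $k$ stays, and nothing more is added before $e$ moves. At each addition $e$ is one of the finitely many vectors $P_Ic$. Hence the search ends.

## II. THE CONCAVE PROBLEM

**1. The Problem and Two Iterative Processes.** Throughout this chapter we make two assumptions, both contained in those of [1].

1. The function $f$ is concave and continuously differentiable on a convex neighbourhood of $\mathfrak M$.
2. The set $\mathfrak N=\{X\in\mathfrak M:f(X)\ge f(X_1)\}$ is bounded.

Then $\mathfrak N$ is compact and convex, and $f$ attains its maximum $f^*$ over $\mathfrak M$ at some $Z\in\mathfrak N$.

Given $X_r$ and a vector $c_r$, let $d_r$ be the direction of an admissible operation set for $c=c_r$. Put $X_{r+1}=X_r+\lambda_rd_r$, where $\lambda_r\ge0$ maximizes $f$ on the part of the ray lying in $\mathfrak M$, with $\lambda_r=0$ if $d_r=0$. We consider two choices of $c_r$, both beginning with $c_1=\nabla f(X_1)$.

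*Abrham's process:* $c_{r+1}=\nabla f(X_{r+1})$ after every step.

*The amended process:* $c_{r+1}=c_r$ after a blocked step, and $c_{r+1}=\nabla f(X_{r+1})$ after any other step.

It is asserted in [1] that $f(X_r)\to f^*$ for the first process. To test this, note that *if $c_r$ is admissible at $X_r$, then $d_r=c_r$.* Indeed, (1) and (2) give $|d_r-c_r|^2=-(d_r-c_r)\cdot c_r\le0$.

Example (Wolfe [4], restricted to a cube). Let $\mathfrak M=[0,1]^3$ and
$$f(x,y,z)=z-\tfrac43(x^2-xy+y^2)^{3/4}.$$
The subtracted term is a multiple of the power $3/2$ of a Euclidean norm of $(x,y)$. So $f$ is concave and continuously differentiable everywhere, and $f^*=1$. (To have an equation among the constraints, as in [1], adjoin a free variable equal to $x+y+z$.)

At $(0,s,z)$ with $0<s\le\frac14$ the gradient is $(\sqrt s,-2\sqrt s,1)$. Its ray meets the plane $y=0$ at $(\frac s2,0,z+\frac12\sqrt s)$. There the derivative of $f$ along the ray is still $1-2\sqrt2\,s>0$. So this is the next point, provided its last coordinate is below 1. The same holds with $x$ and $y$ interchanged. Starting from $(0,\frac14,0)$, the points therefore tend to $(0,0,\zeta)$, where
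$$\zeta=\tfrac14\sum_{k\ge0}2^{-k/2}=\tfrac14(2+\sqrt2)<1 .$$
Thus $\lim f(X_r)<f^*$.

The faulty step of [1] is in Chapter II, Sec. 2, case I. There the lower limit $t_0$ of the largest feasible step lengths along a "regular" subsequence is taken to be positive. The points $X_2,X_4,\dots$ above form such a subsequence, and $t_0=0$.

**2. Proof of the Convergence of the Amended Process.** One estimate yields both of the following statements.

A. *Under assumptions 1 and 2, the amended process satisfies $f(X_r)\to f^*$.*

B. *Under assumptions 1 and 2, if Abrham's process does not satisfy $f(X_r)\to f^*$, then $\{X_r\}$ converges, $\sum\lambda_r<\infty$, and all but finitely many steps are blocked.*

Proof. Suppose that the nondecreasing sequence $f(X_r)$ does not tend to $f^*$. Let $D$ be the diameter of $\mathfrak N$, and choose $\varepsilon>0$ with $f^*-f(X_r)\ge3\varepsilon D$ for all $r$. Choose $\delta>0$ so that $|\nabla f(X)-\nabla f(Y)|\le\varepsilon$ whenever $X,Y\in\mathfrak N$ and $|X-Y|\le2\delta$. Write $l_r=|X_{r+1}-X_r|$.

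Consider a step for which $c_r=\nabla f(X_s)$ with $|X_r-X_s|\le\delta$. By concavity and (2),
$$3\varepsilon D\le\nabla f(X_r)\cdot(Z-X_r)\le c_r\cdot(Z-X_r)+\varepsilon D\le(|d_r|+\varepsilon)D,$$
so $|d_r|\ge2\varepsilon$. At every point $Y$ of the step within distance $\delta$ of $X_r$ we then have
$$\nabla f(Y)\cdot d_r\ge|d_r|^2-\varepsilon|d_r|\ge\varepsilon|d_r|>0.$$
By the choice of $\lambda_r$ it follows that
$$f(X_{r+1})-f(X_r)\ge\varepsilon\min(l_r,\delta),\quad\text{and the step is blocked if }l_r\le\delta.\tag{4}$$

In Abrham's process, (4) applies to every step. Hence $\sum l_r<\infty$, and B follows because $\lambda_r\le l_r/(2\varepsilon)$.

In the amended process, consecutive blocked steps are steps of the linear multiplex method, so by Chapter I they cannot continue for ever. The steps thus fall into infinitely many groups $s,\dots,r$, each using the single vector $\nabla f(X_s)$ and ending with an unblocked step. Suppose that a group raises $f$ by less than $\varepsilon\delta$. Then, successively for $k=s,\dots,r$, statement (4) applies to step $k$ and gives $l_s+\dots+l_k<\delta$. So step $r$ is blocked, a contradiction. Every group therefore raises $f$ by at least $\varepsilon\delta$, which is impossible since $f\le f^*$. This proves A. ∎

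**3. Proof of the Convergence of Abrham's Process for Quadratic Functions.**

C. *Under assumptions 1 and 2, if $f$ is a polynomial of degree at most two, then Abrham's process satisfies $f(X_r)\to f^*$.*

Proof. Suppose not, and apply B. Take $\lim X_r$ as the origin, and discard finitely many steps together with the constraints inactive at the origin. Write $\nabla f(X)=v+AX$ and put $\theta_r=1$. We obtain a system of the following kind.

A Euclidean space $E$ contains a vector $v$ and finitely many vectors $a_j$, and $A$ is a linear map of $E$ into itself. There are infinite sequences $X_r,d_r\in E$ and $\lambda_r,\theta_r>0$ such that:

(a) $X_{r+1}=X_r+\lambda_rd_r$, $\ X_r\to0$, $\ \sum\lambda_r<\infty$, and $X_r/\theta_r\to0$;

(b) for each $r$, we have $a_j\cdot X_r\ge0$ for all $j$, and $a_j\cdot X_r>a_j\cdot X_{r+1}=0$ for some $j$;

(c) with $c_r=\theta_rv+AX_r$ and $I_r=\{j:a_j\cdot X_r=a_j\cdot X_{r+1}=0\}$, the vector $d_r-c_r$ is a nonnegative combination of the $a_j$, $j\in I_r$.

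We show that no such system exists. Take one with $\dim E$ least. By discarding initial terms and some of the $a_j$, we may assume that each sequence $a_j\cdot X_r$ vanishes infinitely often. As in Chapter I, conditions (b) and (c) give
$$d_r=P_{I_r}c_r,\qquad(d_r-c_r)\cdot d_{r+1}\ge0.\tag{5}$$

First, $v\ne0$. Otherwise $|d_r|\le\|A\|\,|X_r|$, so $|X_{r+1}|\ge(1-\lambda_r\|A\|)|X_r|$. Since $\sum\lambda_r<\infty$, and $X_r\neq0$ by (b), this would contradict $X_r\to0$.

Put $w_r=P_{I_r}v$. These vectors take finitely many values, and
$$c_r/\theta_r\to v,\qquad d_r/\theta_r-w_r\to0 .$$
Dividing the inequality in (5) by $\theta_r\theta_{r+1}$, we conclude that $(w_r-v)\cdot w_{r+1}\ge0$ for large $r$. Identity (3), written for $v$ and $w_r$, now shows that $|w_r|$ decreases whenever $w_r$ changes. Hence $w_r$ is eventually a constant $w$, and we discard the earlier terms. There are two cases.

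Case I: $w\ne v$. For each $r$, the vector $v-w$ is a combination of the $a_j$, $j\in I_r$. So all $X_r$ lie in the hyperplane $(v-w)^\perp$. Let $Q$ be the orthogonal projection onto it. Replacing $v,a_j,A$ by $Qv,Qa_j,QA$ preserves the products $a_j\cdot X_r$ and gives a system (a)–(c) in this hyperplane.

Case II: $w=v$. Now $d_r/\theta_r\to v$. If $a_j\cdot v\ne0$, the sequence $a_j\cdot X_r$ would eventually be strictly monotone and could not vanish infinitely often. So all $a_j$ lie in the hyperplane $v^\perp$. Let $Q$ be the orthogonal projection onto it, and write $X_r=-\theta'_rv+Y_r$ with $Y_r=QX_r$. Then
$$\theta'_r|v|^2=\sum_{s\ge r}\lambda_s\,v\cdot d_s,\qquad Y_r=-\sum_{s\ge r}\lambda_sQd_s .$$
For large $s$ we have $v\cdot d_s>0$, and $Qd_s/(v\cdot d_s)\to0$. Hence $\theta'_r>0$ for large $r$, and $Y_r/\theta'_r\to0$. Moreover
$$a_j\cdot Y_r=a_j\cdot X_r,\qquad Qc_r=\theta'_r(-QAv)+QAY_r .$$
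So, for large $r$, the sequences $Y_r,Qd_r,\lambda_r,\theta'_r$ form a system (a)–(c) in $v^\perp$, with the vector $-QAv$ and the map $QA$.

In both cases the dimension has been lowered, a contradiction. ∎

**4. A Cubic Example.** This section is not needed for the proofs above. It shows that the degree in C cannot be raised.

*There is a cubic polynomial in four variables, strongly concave on a neighbourhood of a box, for which Abrham's process on that box converges to a non-optimal point from a suitable start.*

Proof. On the box $0\le x,y\le h$, $\ |t|,|u|\le h$, take
$$f=-t-35tu+x(170t^2-7u)+y(37u-960t^2)-30(x^2+y^2+t^2+u^2).$$
Since $35^2+7^2+37^2<60^2$, the Hessian at the origin is negative definite. So $f$ is strongly concave near the box if $h$ is small. The origin is not optimal, because $\partial f/\partial t=-1$ there.

For $t>0$ write $(x,y,t,u)=(\xi t^3,\eta t^3,t,\rho t^2)$. Then $\nabla f=(t^2G_1,t^2G_2,G_3,tG_4)$, where the $G_i$ are polynomials in $\xi,\eta,\rho,t$. At $t=0$ they reduce to
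$$G_1=170-7\rho,\qquad G_2=37\rho-960,\qquad G_3=-1,\qquad G_4=-35 .$$
The step $X\mapsto X+\mu t\nabla f(X)$ multiplies $t$ by $\kappa=1+\mu G_3$ and sends $(\xi,\eta,\rho)$ to
$$\left(\frac{\xi+\mu G_1}{\kappa^3},\ \frac{\eta+\mu G_2}{\kappa^3},\ \frac{\rho+\mu G_4}{\kappa^2}\right).$$
Starting with $\xi=0$, make one step with $\mu=-\eta/G_2$ and then one with $\mu=-\xi/G_1$. This returns to $\xi=0$ and defines a rational map $\Phi$ of $(\eta,\rho,t)$. At $t=0$ the formulas give:

| $(\xi,\eta,\rho)$ | $(G_1,G_2)$ | $\mu$ | $\kappa$ | image |
|---|---|---|---|---|
| $(0,36,24)$ | $(2,-72)$ | $1/2$ | $1/2$ | $(8,0,26)$ |
| $(8,0,26)$ | $(-12,2)$ | $2/3$ | $1/3$ | $(0,36,24)$ |

Thus $\Phi$ is smooth near $p=(36,24,0)$, fixes $p$, and multiplies $t$ by a factor equal to $1/6$ at $p$.

We use the stable manifold theorem [5, Sec. 5] in the following form. *Let $p$ be a fixed point of a smooth map $\Phi$, let $U$ be a neighbourhood of $p$, and let $S$ be the invariant subspace of $\Phi'(p)$ belonging to the eigenvalues of modulus less than 1. Then some $C^1$ manifold through $p$, with tangent space $S$ there, consists of points whose orbits stay in $U$ and tend to $p$.*

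The linear form $t$ is a left eigenvector of $\Phi'(p)$ with eigenvalue $1/6$, so it does not vanish identically on $S$. Hence there is an orbit with $t>0$ that stays as close to $p$ as we please and tends to $p$.

By the signs of $G_1,G_2$ in the table, the gradient is admissible at each corresponding point of the box, so it is the direction taken. Each step ends on a bound that blocks it. Also $f$ increases throughout each step, since $\nabla f$ stays close to $(0,0,-1,0)$. These points are therefore those of Abrham's process, and they tend to the origin. ∎

**5. A Bound for the Error.** Let $\mathfrak M$ be bounded and put $\sigma(X)=\max_{Y\in\mathfrak M}\nabla f(X)\cdot(Y-X)$.

*For either process, $0\le f^*-f(X_r)\le\sigma(X_r)$. In the situations of A and C, $\sigma(X_r)\to0$.*

Proof. By concavity, $f^*-f(X)\le\nabla f(X)\cdot(Z-X)\le\sigma(X)$. The function $\sigma$ is continuous on the compact set $\mathfrak M$ and vanishes at every optimum. In the situations of A and C, every limit point of $\{X_r\}$ is an optimum. ∎

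We close with the relation to earlier work. The direction $d_r$ is the steepest feasible direction, as in Zoutendijk [6]. Steepest ascent for linear programs was also studied by Denel, Fiorot and Huard [7]. The monotone quantity of Chapter I is not new: Langlois, Onwunta and Darbon [8, Sec. 4.3] use the equivalent fact that $|c-d_r|$ increases. Identity (3) is only a compact way of obtaining it.

The idea of keeping the old gradient after meeting a bound is McCormick's "bending" [9], introduced for nonnegativity constraints. Related procedures for polytopes and Lipschitz gradients appear in [10] and [11]. Statement A needs only a continuous gradient. The convergence theorem of Du and Zhang [12] concerns Rosen's method, which drops constraints by a different rule.

Statement C is contained in [8], whose Algorithm 2 is Abrham's process for quadratic functions. That paper proves more, since it dispenses with assumption 2 and obtains convergence of the points themselves. Its proof occupies some five pages (Appendix B.3), against the estimate (4) and one induction on the dimension here. We have compared the two proofs only by length and do not exclude an overlap of ideas. Passing to the first nonvanishing term, as in Case II, is familiar from the exclusion of accumulating switches in continuous time [13]. We know of no earlier cubic example.
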